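\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\mathrel{\mathop:}=}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{Every Extended Kalman Filter\\ is an Online Natural Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
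\maketitle

\begin{abstract}
We prove that every extended Kalman filter with invertible covariances is
exactly an online natural gradient descent on a static parameter, in one
fixed coordinate system. The smooth dynamics, the process noise and the
observation model are arbitrary. Ollivier proved this for static noiseless
systems. He later treated process noise proportional to the covariance,
using coordinates that change at each step.

We determine all the rates for which the general statement holds. After
the first step, the Fisher matrix decay rate must equal the learning rate
$\eta_t$, and $1/\eta_t>1+1/\eta_{t-1}$. At the critical rate $1/(t+1)$, a
time-invariant Lipschitz system gives a natural gradient for all
observation models if and only if its process noise is nondegenerate or
its dynamics is affine.

For $T$ steps in state dimension $n$ we use $4nT$ parameters, which is
optimal within a factor $4$.
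\end{abstract}

The online natural gradient \cite{Ama98} learns a fixed parameter by
gradient steps, preconditioned by a running average of Fisher matrices.
The extended Kalman filter tracks a moving state, and maintains a
covariance matrix along with its estimate. Ollivier
\cite[Thm.~2]{Oll18} showed that the two algorithms coincide at every step
when the state does not move, there is no process noise, and the learning
rate is $1/(t+1)$. As he pointed out, this works in one direction only: it
identifies the natural gradient with one very special filter.

The strongest result we know in the other direction is
\cite[Thm.~5]{Oll19}. It allows nonlinear dynamics, by taking the whole
trajectory as the parameter. It comes with two restrictions, both
discussed in that paper. First, the process noise must be proportional to
the current covariance of the filter, which rules out the usual choice of
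a fixed matrix $Q$. Second, the algorithm is no longer the one in
\cite{Oll18}: the parameter and the Fisher matrix are moved to a new chart
before each observation.

Here we remove both restrictions. Given any extended Kalman filter, we
construct a smooth family of trajectories
$\theta\mapsto(S_1(\theta),S_2(\theta),\ldots)$ before seeing any
observation. The unmodified online natural gradient on $\theta$, started
at $\theta_0=0$ with the identity as its initial Fisher matrix, then
reproduces the estimates and covariances of the filter for every sequence
of observations (Theorem~\ref{thm:main}). The learning rate $c/(t+1)$
works for all filters as soon as $0<c<1$.

We also prove converse statements. They characterize the rates that work
for all filters, and locate the threshold for a given directly observed
filter (Theorem~\ref{thm:rates}). The rates in \cite{Oll18,Oll19} lie
exactly on this threshold. At the rate $1/(t+1)$ of \cite{Oll18}, process
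noise turns out to help: nonlinear Lipschitz dynamics can be handled when
$Q$ is invertible, and in general cannot when $Q$ is singular
(Theorem~\ref{thm:crit}). Table~\ref{tab:dict} gives the resulting
dictionary.

\begin{table}
\small\centering
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\emph{General rates}}\\
State estimate $s_t$ & Point $S_t(\theta_t)$ of the learned trajectory\\
Covariance $P_t$ & $\eta_t\,G_tJ_t^{-1}G_t^\top$\\
Any dynamics, any process noise & Any rate $c/(t+1)$ with $c<1$\\
$Q_t\succeq\alpha F_tP_{t-1}F_t^\top$ & Any constant rate below $\alpha/(1+\alpha)$\\
\hline
\multicolumn{2}{l}{\emph{Critical rate $1/(t+1)$, directly observed state}}\\
Process noise $Q_t$ & $\eta_{t-1}\Delta_tJ_{t-1}^{-1}\Delta_t^\top$, with $\Delta_t=G_t-F_tG_{t-1}$\\
Rank of $Q_t$ & Lower bound on the parameters added by step $t$\\
\hline
\end{tabular}
\caption{From a filter (left) to a natural gradient (right). Here $F_t$ is
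the Jacobian of the dynamics, $G_t$ that of $S_t$, and $J_t$ is the Fisher
matrix.}
\label{tab:dict}
\end{table}

\paragraph*{Related work.}
The closest results are \cite{Oll18,Oll19}. A footnote in \cite{Oll19}
mentions that other process noises can be read as gradient descents on
trajectories, with preconditioners other than the Fisher matrix. Earlier,
\cite{Ber96} treated the static filter as an incremental Gauss--Newton
method, and \cite{HRW12} derived the Kalman filter as a Newton method on
past trajectories, which is exact for linear systems. For affine dynamics,
the reduction to a static problem by counting the noise variables as
parameters is classical. We include it only to complete
Theorem~\ref{thm:crit}.

A different line of work applies natural gradients to the mean and
covariance of a Gaussian approximation of the posterior
\cite{KR23,CZS24,LCS26}. In the filtering versions this produces the
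observation step, and prediction remains a separate operation.
\cite{AGCS26} carries the correspondence of \cite{Oll18} over to policy
gradients. \cite{LT26} characterizes the models and rates for which
natural gradient flows do not depend on the order of the data.

Our proof borrows three ideas. Adding fast rotations in normal directions,
to exploit a strict inequality between metrics, is the twist of Nash
\cite{Nas54}. Representing one algorithm as another through a
reparameterization was studied for mirror descent in \cite{AW20}, and
\cite{LWLA22} used Nash's embedding theorem to write every mirror flow as a
gradient flow, in continuous time. Storing the past of an algorithm in
dedicated parameters appears in the emulation results for gradient descent
of \cite{AS20,AKM21}. Our setting adds a difficulty: steps of finite size
must be reproduced exactly over a continuum of observations, with a
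preconditioner that is itself determined by the model being built. This
leads to actual obstructions, and to the thresholds above.

\paragraph*{Perspectives.}
These are representation theorems, and they do not provide a faster
filter. The maps $S_t$ are built from the filter equations. They depend on
the observation model, and the number of parameters grows with time.
Neither feature can be avoided in general (Propositions~\ref{prop:dim}
and~\ref{prop:dep}). We leave open the best constant in the number of
parameters, which lies between $1$ and $4$. We do not treat continuous
time, nor singular covariances such as those of the joint filter in
\cite[Thm.~12]{Oll18}.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the two algorithms and the sense in which
they are compared. Section~\ref{sec:general} contains an informal
explanation, the general theorems, and their proofs.
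Section~\ref{sec:critical} deals with the rate $1/(t+1)$. The Appendix
proves two elementary facts about orthonormal frames.

\section{Problem setting, natural gradient, Kalman filter}
\label{sec:setting}

\subsection{Problem setting}

The system has a state $s\in\R^n$ and smooth transition maps
$f_t\colon\R^n\to\R^n$. At time $t\geq1$ an observation $y_t$ is modelled
by a density $p_t(y|s)$, with $\ln p_t$ differentiable in $s$. External
inputs are absorbed in the index $t$. The score and the Fisher matrix with
respect to the state are
\[
g_t(s,y)\deq\Big(\frac{\partial\ln p_t(y|s)}{\partial s}\Big)^{\!\top},
\qquad
\I_t(s)\deq\E_{y\sim p_t(\cdot|s)}\big[g_t(s,y)\,g_t(s,y)^\top\big].
\]
We assume that $\I_t$ is finite and smooth. It may be singular. No
assumption is made on how the observations are actually generated.

The system is \emph{directly observed} if $p_t(\cdot|s)=\mathcal N(s,R_t)$
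with fixed positive definite matrices $R_t$. In that case
$g_t(s,y)=R_t^{-1}(y-s)$ and $\I_t=R_t^{-1}$. This case is used only for
the converse statements.

\paragraph*{General notation.}
Smooth means $C^\infty$. The symbols $\preceq$ and $\prec$ denote the
order on symmetric matrices, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$
the operator norm. We write $\dd\phi$ for the Jacobian matrix of $\phi$ and
$\partial_\xi\phi$ for its derivative in the direction $\xi$. For
$J\succ0$, ``$J$-orthogonal'' refers to the inner product
$\nu^\top J\nu'$.

\subsection{Natural gradient descent}

Throughout, \emph{rates} are deterministic sequences of learning rates
$\eta_t>0$ and Fisher matrix decay rates $\gamma_t\in[0,1)$, for $t\geq1$.

\begin{defi}[Online natural gradient]
\label{def:ng}
Let $S_1,\ldots,S_T\colon\R^N\to\R^n$ be smooth maps, let
$\theta_0\in\R^N$ and $J_0\succ0$. The online natural gradient for the
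model $y_t\sim p_t(y|S_t(\theta))$ is
\begin{align}
G_t&=\dd S_t(\theta_{t-1}),\\
J_t&=(1-\gamma_t)J_{t-1}+\gamma_t\,G_t^\top\,\I_t(S_t(\theta_{t-1}))\,G_t,\\
\theta_t&=\theta_{t-1}+\eta_t\,J_t^{-1}G_t^\top g_t(S_t(\theta_{t-1}),y_t).
\end{align}
\end{defi}

By the chain rule, $G_t^\top g_t$ is the gradient of the log-likelihood of
$y_t$ with respect to $\theta$, and $G_t^\top\I_tG_t$ is the corresponding
Fisher matrix. So this is exactly \cite[Def.~1]{Oll18}, with the time $t$
as the input of the model.

\subsection{Kalman filtering}

\begin{defi}[Extended Kalman filter]
\label{def:ekf}
Given $s_0$, $P_0\succ0$ and process noise covariances $Q_t\succeq0$, the
filter is
\begin{align}
s_{t|t-1}&=f_t(s_{t-1}),&P_{t|t-1}&=F_tP_{t-1}F_t^\top+Q_t,\\
P_t^{-1}&=P_{t|t-1}^{-1}+\I_t,&s_t&=s_{t|t-1}+P_t\,g_t,
\end{align}
where $F_t=\dd f_t(s_{t-1})$, $\I_t=\I_t(s_{t|t-1})$ and
$g_t=g_t(s_{t|t-1},y_t)$.
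\end{defi}

This is the information form of the filter. For Gaussian observations
$y_t\sim\mathcal N(h_t(s),R_t)$, and more generally for an exponential
family with mean parameter $h_t(s)$, it coincides with the form using the
Kalman gain \cite[Prop.~6, Lemmas~9--10]{Oll18}. We will not need the
exponential family assumption.

We call a sequence of past estimates $(s_1,\ldots,s_{t-1})\in\R^{n(t-1)}$
a \emph{history}, and allow $Q_t$ to be any smooth function of the history.
This includes fixed matrices, and also the choice
$Q_t=\alpha_tF_tP_{t-1}F_t^\top$ of \cite{Oll19}. The equations above then
define $s_{t|t-1}$, $F_t$, $\I_t$, $P_{t|t-1}$ and $P_t$ as smooth
functions on $\R^{n(t-1)}$, whether or not a given history can be produced
by observations.

Our one standing assumption is that \emph{$P_{t|t-1}$ is invertible for
every history}. Equivalently, $F_tF_t^\top+Q_t\succ0$. It is enough that
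$F_t$ or $Q_t$ be invertible.

\begin{defi}[Realization]
\label{def:real}
An online natural gradient \emph{realizes} the filter up to time $T$ if,
for all observations $y_1,\ldots,y_T$ and all $1\leq t\leq T$,
\begin{equation}
\label{eq:real}
S_t(\theta_{t-1})=s_{t|t-1},\qquad S_t(\theta_t)=s_t,\qquad
\eta_t\,G_tJ_t^{-1}G_t^\top=P_t.
\end{equation}
The maps $S_t$ and the initialization $(\theta_0,J_0)$ may not depend on
the observations.
\end{defi}

In these terms, \cite[Thm.~2]{Oll18} says that for $f_t=\Id$, $Q_t=0$ and
exponential family observations, the filter is realized with $S_t=\Id$ and
$\eta_t=\gamma_t=1/(t+1)$.

\section{Kalman filter as a natural gradient: the general case}
\label{sec:general}

We first explain informally where the condition on the rates comes from,
and how the model is built. The proofs in Section~\ref{sec:proofs} do not
rely on this discussion.

\subsection{Kalman filter as a natural gradient: heuristics}

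Think of $J_{t-1}^{-1}$ as a rescaled covariance for $\theta$. At the
current estimate, $S_t$ has to agree with $f_t\circ S_{t-1}$, whatever the
last observation was. Therefore $G_t$ agrees with $F_tG_{t-1}$ in the
directions along which that observation can move $\theta$. The other
directions can only add to the variance of $S_t$. So the rescaled variance
of $S_t$ is at least that of $S_{t-1}$ pushed forward by $F_t$. This
inequality is the constraint on the rates. Process noise makes it strict,
and so does a learning rate that decreases a little faster.

To construct the model, we make $\theta_t$ record the history, and read the
next prediction of the filter from this record. The trouble is that this
prescribes the derivative of $S_{t+1}$ along all directions that record
something. An early observation affects the present Kalman gain, and this
effect is multiplied by the present innovation, which can be arbitrarily
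large. The prescribed derivative would then give $S_{t+1}$ too much
variance.

The remedy is to rotate the direction of each step. For a scalar history
$x$ and a scalar innovation $v$, let part of the step be
$v\,(\cos\omega x,\sin\omega x)$. Its length does not depend on $\omega$.
But two nearby histories now lead to parameters at distance about
$\omega|v|\,|\dd x|$, whereas the unwanted change in the prediction is of
order $|v|\,|\dd x|$. For large $\omega$ the unwanted derivative is small,
uniformly in $v$, and the room left by a strict inequality absorbs it.

\subsection{Statement of the correspondence, general case}

\begin{thm}[Every Kalman filter is a natural gradient]
\label{thm:main}
For given rates $(\eta_t,\gamma_t)$, the following are equivalent.
\begin{enumerate}
\item Every extended Kalman filter is realized, up to any time $T$, by an
online natural gradient with these rates.
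\item We have $\gamma_1\leq\eta_1$, and for all $t\geq2$,
\begin{equation}
\label{eq:universal}
\gamma_t=\eta_t\qquad\text{and}\qquad
\frac1{\eta_t}>1+\frac1{\eta_{t-1}}.
\end{equation}
\end{enumerate}
When they hold, one can take $N=4nT$, $\theta_0=0$ and $J_0=\Id$.
\end{thm}

For instance, $\eta_t=\gamma_t=c/(t+1)$ works for every $c\in(0,1)$. There
is no growth condition on $f_t$, $Q_t$ or $\I_t$. The choice
$\gamma_t=\eta_t$, recommended in \cite{Oll18}, is seen to be forced. In
particular the theorem fails for ordinary gradient descent
($\gamma_t=0$), whatever the learning rates.

\paragraph*{The rates available for a given filter.}
A particular filter may allow more rates. Define the following functions of
the history:
\begin{equation}
\label{eq:BX}
B_t\deq\frac{P_t}{\eta_t},\qquad
X_t\deq\frac{\eta_tP_t^{-1}-\gamma_t\I_t}{1-\gamma_t},
\qquad\text{so that}\quad B_t^{-1}=(1-\gamma_t)X_t+\gamma_t\I_t.
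\end{equation}
Note that
\begin{equation}
\label{eq:Xequal}
X_t^{-1}=(1/\eta_t-1)\,P_{t|t-1}\qquad\text{if }\gamma_t=\eta_t.
\end{equation}

\begin{thm}[Threshold for a given filter]
\label{thm:rates}
Fix a filter, rates, and a time $T$. Consider the conditions, for all
histories,
\begin{equation}
\label{eq:short}
X_t\succ0\quad(1\leq t\leq T),\qquad
F_tB_{t-1}F_t^\top\preceq(1-\delta_t)X_t^{-1}\quad(2\leq t\leq T).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:short} holds with constants $\delta_t\in(0,1]$, then the
filter is realized up to time $T$, with $N=4nT$, $\theta_0=0$ and
$J_0=\Id$. The map $S_t$ involves only the first $4nt$ coordinates of
$\theta$. Moreover, $(S_1,\ldots,S_T)$ together with $3nT$ of the
coordinates of $\theta$ is a diffeomorphism of $\R^N$.
\item If the filter is directly observed and is realized up to time $T$,
with any $N$, then \eqref{eq:short} holds with $\delta_t=0$.
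\end{enumerate}
\end{thm}

Thus $\theta$ is a single global chart on the product of the space of all
sequences of states with an auxiliary space, on which the likelihood does
not depend. The construction is also causal: $S_t$ uses only the system and
rates up to time $t$, and the constants $\delta_j$ for $j\leq t+1$. When
\eqref{eq:short} holds for all $t$, as in Theorem~\ref{thm:main}, one
sequence $(S_t)_{t\geq1}$ serves for all horizons.

\begin{cor}[Process noise and larger learning rates]
\label{cor:fading}
Let $\gamma_t=\eta_t$, and assume
$Q_t\succeq\alpha_tF_tP_{t-1}F_t^\top$ with constants $\alpha_t\geq0$.
The filter is realized up to time $T$ whenever
\begin{equation}
\label{eq:fading}
\frac1{\eta_t}>1+\frac1{(1+\alpha_t)\,\eta_{t-1}}\qquad(2\leq t\leq T).
\end{equation}
Suppose instead that for some $t\geq2$ we have
$Q_t=\alpha_tF_tP_{t-1}F_t^\top$ and equality in \eqref{eq:fading}. Then a
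directly observed filter can be realized up to time $t$ only if $f_t$ is
affine.
\end{cor}

The equality case is precisely the hypothesis of \cite[Thm.~5]{Oll19}. So
the moving charts used there cannot in general be dispensed with at those
rates. They can be after an arbitrarily small change of the rates, and the
assumption on $Q_t$ can then be relaxed to an inequality.

\paragraph*{The size and the form of the model.}
The next two results show that the main features of our construction are
shared by any other one.

\begin{prop}[Number of parameters]
\label{prop:dim}
If a directly observed filter is realized up to time $T$, then
\begin{equation}
\label{eq:D}
N\geq n+\sum_{t=2}^T\rank D_t,\qquad
D_t\deq X_t^{-1}-F_tB_{t-1}F_t^\top,
\end{equation}
where $D_t$ is evaluated on the history given by $s_j=f_j(s_{j-1})$. In
particular, $N\geq nT$ if \eqref{eq:short} holds with all $\delta_t>0$.
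\end{prop}

\begin{prop}[Dependence on the observation model]
\label{prop:dep}
Fix the rates, the dynamics, the process noise, the prior and $R_2$.
Suppose that a single choice of $(S_1,S_2,\theta_0,J_0)$ realizes the
directly observed filter up to time $2$ for all $R_1\succ0$. Then $f_2$ is
affine.
\end{prop}

\subsection{Proofs for the general case}
\label{sec:proofs}

We begin with the usual information filter identity, in the form in which
it will be used.

\begin{lem}[One Fisher matrix update]
\label{lem:step}
Let $J\succ0$, $\I\succeq0$, $\gamma\in[0,1)$, and let $G$ be an
$n\times N$ matrix of rank $n$. Set
\[
J'=(1-\gamma)J+\gamma G^\top\I G,\quad
X=(GJ^{-1}G^\top)^{-1},\quad B=((1-\gamma)X+\gamma\I)^{-1}.
\]
Then $J'^{-1}G^\top=J^{-1}G^\top XB$ and $GJ'^{-1}G^\top=B$. Moreover,
$J'\nu=(1-\gamma)J\nu$ whenever $G\nu=0$.
\end{lem}

\begin{proof}
We have $J'J^{-1}G^\top X=(1-\gamma)G^\top X+\gamma G^\top\I=G^\top B^{-1}$.
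This is the first identity. Multiplying that identity by $G$ gives the
second. The last claim is immediate.
\end{proof}

\paragraph*{Lifting the filter to parameter space.}
Assume the hypothesis of Theorem~\ref{thm:rates}(1). Put $\delta_1=1$, and
$\delta_{T+1}=1$ if it is not already given. Let
$A_t\deq X_t^{-1/2}$, a smooth symmetric function of the history, and
define $v_t\in\R^n$ by
\begin{equation}
\label{eq:v}
s_t=s_{t|t-1}+A_tv_t.
\end{equation}
The map $(s_1,\ldots,s_t)\mapsto(v_1,\ldots,v_t)$ is a triangular
diffeomorphism of $\R^{nt}$. We use the $v_j$ as coordinates on histories,
and take derivatives with respect to them. Thus $s_{t|t-1}$, $F_t$, $\I_t$,
$A_t$ and $B_t$ are functions of $(v_1,\ldots,v_{t-1})$.

Write the points of $\R^N$, $N=4nT$, as
\[
\theta=(a_1,b_1,z_1,\ldots,a_T,b_T,z_T),\qquad a_j,b_j\in\R^n,\quad
z_j\in\R^{2n}.
\]
The block $a_j$ will record $v_j$. Let $\cE_t$ be the subspace spanned by
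the first $4nt$ coordinates, and let
\[
\cW_t\deq\{\theta\in\cE_t:\ a_1=\cdots=a_t=0\},\qquad\dim\cW_t=3nt.
\]
Moving along $\cW_t$ does not alter the records.

\begin{defi}[Lift]
Consider $N\times n$ matrices $L_1,\ldots,L_t$, where $L_j$ is a smooth
function of $(v_1,\ldots,v_{j-1})$ with columns in $\cE_j$. Set
$\bar\theta_0=0$, $\bar J_0=\Id$, and
\begin{gather*}
\bar\theta_j=\bar\theta_{j-1}+L_jv_j,\qquad
\bar G_j=A_jL_j^\top\bar J_{j-1},\\
\bar J_j=(1-\gamma_j)\bar J_{j-1}+\gamma_j\bar G_j^\top\I_j\bar G_j.
\end{gather*}
These matrices form a \emph{lift} of length $t$ if for all $j\leq t$:
\begin{itemize}
\item[\rm(L1)] $L_j^\top\bar J_{j-1}L_j=\Id$;
\item[\rm(L2)] $\bar G_j\,\dd\bar\theta_{j-1}=\dd s_{j|j-1}$;
\item[\rm(L3)] the $a_i$ block of $L_j$ is $0$ for $i<j$, and its $a_j$
block is $\sigma_j\Id$ for a constant $\sigma_j>0$.
\end{itemize}
\end{defi}

Let $\chi_j\deq\prod_{i\leq j}(1-\gamma_i)$. By induction on $j$, the
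columns of $\bar G_j^\top$ lie in $\cE_j$, and $\bar J_j$ preserves $\cE_j$
and equals $\chi_j\Id$ on the remaining coordinates. Also, (L1) gives
$\bar G_j\bar J_{j-1}^{-1}\bar G_j^\top=A_j^2=X_j^{-1}$. Together with
Lemma~\ref{lem:step} and \eqref{eq:BX}, condition (L1) therefore implies
\begin{equation}
\label{eq:liftid}
\bar G_jL_j=A_j,\qquad
\bar J_j^{-1}\bar G_j^\top=L_jA_j^{-1}B_j,\qquad
\bar G_j\bar J_j^{-1}\bar G_j^\top=B_j.
\end{equation}

\begin{lem}[From a lift to a model]
\label{lem:model}
A lift of length $T$ provides a realization with all the properties listed
in Theorem~\ref{thm:rates}(1).
\end{lem}

\begin{proof}
For each $t$ let $x(\theta)=(a_1/\sigma_1,\ldots,a_{t-1}/\sigma_{t-1})$,
and define
\begin{equation}
\label{eq:S}
S_t(\theta)\deq s_{t|t-1}(x)+\bar G_t(x)\big(\theta-\bar\theta_{t-1}(x)\big),
\qquad x=x(\theta).
\end{equation}
This is a smooth function of the first $4nt$ coordinates. By (L3), for all
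$x\in\R^{n(t-1)}$ and $v\in\R^n$, the function $x(\cdot)$ takes the value
$x$ at both $\bar\theta_{t-1}(x)$ and $\bar\theta_t(x,v)$. Hence
\[
S_t(\bar\theta_{t-1})=s_{t|t-1},\qquad
S_t(\bar\theta_t)=s_{t|t-1}+\bar G_tL_tv_t=s_t.
\]
At $\theta=\bar\theta_{t-1}$ the last factor in \eqref{eq:S} vanishes, so
by (L2),
\[
\dd S_t(\bar\theta_{t-1})=\bar G_t+
\big(\dd s_{t|t-1}-\bar G_t\,\dd\bar\theta_{t-1}\big)
\frac{\partial x}{\partial\theta}=\bar G_t.
\]

Now fix observations, and evaluate the lift on the history that the filter
produces. Suppose $(\theta_{t-1},J_{t-1})=(\bar\theta_{t-1},\bar J_{t-1})$,
as is the case for $t=1$. The identities just proved give $G_t=\bar G_t$
and $J_t=\bar J_t$. By \eqref{eq:liftid} and \eqref{eq:v},
\[
\theta_t-\theta_{t-1}=\eta_tL_tA_t^{-1}B_tg_t
=L_tA_t^{-1}(s_t-s_{t|t-1})=L_tv_t.
\]
So $\theta_t=\bar\theta_t$. By induction, \eqref{eq:real} holds for all
$t\leq T$, its third identity being the last one in \eqref{eq:liftid}.

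Finally, $S_t$ does not depend on $a_j$ for $j>t$, and is affine in $a_t$
with the invertible coefficient $\chi_{t-1}\sigma_tA_t(x)$. So
$a_1,\ldots,a_T$ can be recovered successively, uniquely and smoothly,
from arbitrary values of $S_1,\ldots,S_T$ and of the $b_j,z_j$. This
proves the claim about the diffeomorphism.
\end{proof}

It remains to build a lift. Call a lift of length $t\geq1$
\emph{extendable} if the following hold at every point of $\R^{nt}$:
\begin{itemize}
\item[(E1)] if $\dd\bar\theta_t\,\zeta$ is $\bar J_t$-orthogonal to
$\cW_t$, then $\zeta=0$;
\item[(E2)] there is an $N\times n$ matrix $Y$ with columns in $\cW_t$ such
that
\[
Y^\top\bar J_t\,\dd\bar\theta_t=\dd s_t,\qquad
Y^\top\bar J_tY\preceq(1+\delta_{t+1})B_t.
\]
\end{itemize}
No regularity of $Y$ as a function of the point is required. The empty lift
is extendable by convention. The next lemma is the heart of the proof.

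\begin{lem}[Twisting]
\label{lem:twist}
For $1\leq t\leq T$, an extendable lift of length $t-1$ can be continued
to an extendable lift of length $t$.
\end{lem}

\begin{proof}
Let $k=n(t-1)$, $x=(v_1,\ldots,v_{t-1})\in\R^k$ and $v=v_t$. We drop the
index $t$ from $A,B,X,F,\gamma,\delta$, and write
\[
\delta'=\delta_{t+1},\qquad J=\bar J_{t-1},\qquad
\Theta=\dd\bar\theta_{t-1}.
\]
For $t=1$ we have $k=0$, and all terms involving derivatives in $x$ are
zero.

\medskip\noindent\emph{Step 1: the part of $L_t$ imposed by the past.}
Let $\cW'$ be the sum of $\cW_{t-1}$ and the $z_t$ block. It has dimension
$3k+2n$. Let $\tilde\Theta$ be obtained by projecting the columns of
$\Theta$ onto $\cW'$, $J$-orthogonally. It is smooth in $x$, and has rank
$k$ by (E1). So
\[
L^0\deq\tilde\Theta\,(\tilde\Theta^\top J\tilde\Theta)^{-1}
(\dd s_{t|t-1})^\top A^{-1}
\]
is smooth in $x$ (for $t=1$ we set $L^0=0$). We claim that
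\begin{equation}
\label{eq:L0}
A(L^0)^\top J\Theta=\dd s_{t|t-1},\qquad
(L^0)^\top JL^0\preceq(1-\delta^2)\Id.
\end{equation}
This is trivial for $t=1$. For $t\geq2$, the first relation follows from
$\tilde\Theta^\top J\Theta=\tilde\Theta^\top J\tilde\Theta$. For the
second, take $Y$ from (E2) at time $t-1$. Its columns lie in $\cW'$, so
$\tilde\Theta^\top JY=(\dd s_{t-1})^\top$. Since
$\dd s_{t|t-1}=F\,\dd s_{t-1}$, the matrix $L^0$ is the $J$-orthogonal
projection of $YF^\top A^{-1}$ onto the range of $\tilde\Theta$. Thus, by
(E2) and \eqref{eq:short},
\[
(L^0)^\top JL^0\preceq(1+\delta)A^{-1}FB_{t-1}F^\top A^{-1}
\preceq(1+\delta)(1-\delta)\Id.
\]

\medskip\noindent\emph{Step 2: definition of $L_t$.}
The $J$-orthogonal complement of the range of $\tilde\Theta$ in $\cW'$ has
dimension $2(k+n)$. By Lemma~\ref{lem:frame} in the Appendix, it has a
$J$-orthonormal basis depending smoothly on $x$. Let $E$ be the matrix with
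these columns, so that
\[
E^\top JE=\Id,\qquad E^\top J\Theta=0,\qquad E^\top JL^0=0.
\]
Let $e_a$ and $e_b$ be the inclusions of $\R^n$ as the blocks $a_t$ and
$b_t$, multiplied by $\chi_{t-1}^{-1/2}$. Their columns are
$J$-orthonormal, and $J$-orthogonal to $\cE_{t-1}$ and $\cW'$. Set
\[
\kappa=\frac\delta2,\qquad
\eps=\min\Big(\kappa,\frac{\sqrt{\delta'}}2\Big),\qquad
M=\big((1-\eps^2-\kappa^2)\Id-(L^0)^\top JL^0\big)^{1/2}.
\]
By \eqref{eq:L0}, the matrix under the square root is at least
$(\delta^2/2)\Id$. So $M$ is smooth and $M\succeq\kappa\Id$.

Let $\omega$ be a positive continuous function on $\R^k$, to be chosen in
Step~3. Lemma~\ref{lem:rot} provides a smooth $2(k+n)\times n$ matrix
$U(x)$ with
\begin{equation}
\label{eq:U}
U^\top U=\Id,\qquad U^\top\partial_\xi U=0,\qquad
|(\partial_\xi U)w|\geq\omega(x)\,|\xi|\,|w|
\end{equation}
for all $\xi\in\R^k$ and $w\in\R^n$. We define
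\begin{equation}
\label{eq:L}
L=L_t\deq\eps e_a+\kappa e_b+L^0+EUM.
\end{equation}
The four terms have mutually $J$-orthogonal ranges, so (L1) follows from
the definition of $M$. Only $L^0$ contributes to $L^\top J\Theta$, so (L2)
follows from \eqref{eq:L0}. The last three terms have columns in $\cW_t$,
so (L3) holds. Thus we have a lift of length $t$, whatever $\omega$ is.
Write $G=\bar G_t=AL^\top J$ and $J'=\bar J_t$.

\medskip\noindent\emph{Step 3: choice of the rotation speed.}
For a tangent vector $\zeta=(\xi,w)$ at $(x,v)$, we have
\begin{align*}
\dd\bar\theta_t\,\zeta&=\Theta\xi+(\partial_\xi L)v+Lw,\\
\dd s_t\,\zeta&=\dd s_{t|t-1}\,\xi+(\partial_\xi A)v+Aw.
\end{align*}
Using $G\Theta=\dd s_{t|t-1}$ and $GL=A$, we get
\begin{equation}
\label{eq:defect}
\dd s_t\,\zeta-G\,\dd\bar\theta_t\,\zeta=\beta(\xi)\,v,\qquad
\beta(\xi)\deq\partial_\xi A-G\,\partial_\xi L.
\end{equation}
Separate the derivative of $U$ from the other terms:
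\[
\partial_\xi L=E(\partial_\xi U)M+\rho(\xi),\qquad
\rho(\xi)\deq\partial_\xi L^0+(\partial_\xi E)UM+EU\partial_\xi M.
\]
Since $GE=AMU^\top$ and $U^\top\partial_\xi U=0$, we have
$\beta(\xi)=\partial_\xi A-G\rho(\xi)$. So neither $\rho$ nor $\beta$
contains a derivative of $U$. As $\|U\|=1$, there is a continuous function
$m\geq0$ on $\R^k$, \emph{independent of $\omega$ and $U$}, such that
\begin{equation}
\label{eq:m}
\|E^\top J\rho(\xi)\|\leq m(x)|\xi|,\qquad
\|B^{-1/2}\beta(\xi)\|\leq m(x)|\xi|.
\end{equation}
We now choose
\[
\omega\deq\frac{m+\mu}{\kappa},\qquad\text{where}\quad
\mu\deq(1+m)\sqrt{\frac2{(1-\gamma)\delta'}}.
\]

Fix a point $(x,v)$ for the rest of the proof. Let $\Pi=\Id-UU^\top$, an
orthogonal projection of $\R^{2(k+n)}$. We have $E^\top J\Theta=0$,
$\Pi E^\top JL=\Pi UM=0$ and $\Pi\,\partial_\xi U=\partial_\xi U$.
Therefore
\begin{equation}
\label{eq:Gamma}
\Pi E^\top J\,\dd\bar\theta_t\,\zeta=\Gamma\xi,\qquad
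\Gamma\xi\deq(\partial_\xi U)Mv+\Pi E^\top J\rho(\xi)v.
\end{equation}
By \eqref{eq:U} and \eqref{eq:m},
\begin{equation}
\label{eq:Gammabig}
|\Gamma\xi|\geq\mu\,|\xi|\,|v|,\qquad\text{hence}\qquad
|B^{-1/2}\beta(\xi)v|\leq\frac m\mu\,|\Gamma\xi|.
\end{equation}
We can thus define a linear map $Z\colon\R^{2(k+n)}\to\R^n$ by
$Z\Gamma\xi=\beta(\xi)v$ on the range of $\Gamma$, and by $Z=0$ on the
orthogonal complement of this range. (If $v=0$ then $Z=0$.) The range of
$\Gamma$ lies in that of $\Pi$, and $\|B^{-1/2}Z\|\leq m/\mu$. So
\begin{equation}
\label{eq:Z}
Z\Pi=Z,\qquad ZZ^\top\preceq\tfrac12(1-\gamma)\,\delta'B.
\end{equation}

\medskip\noindent\emph{Step 4: proof of {\rm(E2)}.}
Let $K=e_a-(\eps/\kappa)e_b$. The matrix $K^\top J$ is constant and
involves only the blocks $a_t,b_t$, and $K^\top JL=0$ identically. Hence
\[
GK=0,\qquad K^\top J\,\dd\bar\theta_t=0,\qquad K^\top JE=0,\qquad
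K^\top JK\preceq2\Id.
\]
Define $Y'=Y_1+Y_2+Y_3$, where
\[
Y_1=J'^{-1}G^\top=LA^{-1}B,\qquad Y_2=-\eps KA^{-1}B,\qquad
Y_3=\frac{EZ^\top}{1-\gamma}.
\]
The second expression for $Y_1$ is \eqref{eq:liftid}. The $a_t$ blocks of
$Y_1$ and $Y_2$ cancel, so the columns of $Y'$ lie in $\cW_t$.

We have $GY_2=0$. We also have $GY_3=0$, because $GE=AMU^\top$ and
$Z^\top=\Pi Z^\top$. So $J'Y_i=(1-\gamma)JY_i$ for $i=2,3$. By
\eqref{eq:Gamma} and \eqref{eq:defect},
\[
Y'^\top J'\,\dd\bar\theta_t\,\zeta
=G\,\dd\bar\theta_t\,\zeta+0+Z\Gamma\xi=\dd s_t\,\zeta.
\]
Next, $Y_1^\top J'Y_i=GY_i=0$ for $i=2,3$, and $Y_2^\top J'Y_3=0$ because
$K^\top JE=0$. Consequently
\[
Y'^\top J'Y'\preceq B+2\eps^2(1-\gamma)BXB+\frac{ZZ^\top}{1-\gamma}
\preceq(1+\delta')B,
\]
where we used $(1-\gamma)X\preceq B^{-1}$, $2\eps^2\leq\delta'/2$, and
\eqref{eq:Z}. This is (E2) at time $t$.

\medskip\noindent\emph{Step 5: proof of {\rm(E1)}.}
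Suppose that $\tau=\dd\bar\theta_t\,\zeta$ is $J'$-orthogonal to $\cW_t$,
with $\zeta=(\xi,w)$. Pairing $\tau$ with $Y'$ gives $\dd s_t\,\zeta=0$.

If $v\neq0$, pair $\tau$ with the columns of $E\Pi$. They lie in $\cW_t$
and in the kernel of $G$, so \eqref{eq:Gamma} gives $\Gamma\xi=0$. Then
$\xi=0$ by \eqref{eq:Gammabig}, and $Aw=\dd s_t\,\zeta=0$ gives $w=0$.

If $v=0$, then \eqref{eq:defect} gives $G\tau=0$. So
$\tau=\Theta\xi+Lw$ is also $J$-orthogonal to $\cW_t$. Pairing it with
$e_b$ gives $\kappa w=0$. Then $\Theta\xi$ is $J$-orthogonal to
$\cW_{t-1}$, and $\xi=0$ by (E1) at time $t-1$.
\end{proof}

\paragraph*{Constraints on an arbitrary realization.}
All the converse statements follow from one lemma.

\begin{lem}[Structure of a realization]
\label{lem:nec}
Suppose that a directly observed filter is realized up to time $T$. Then
for $1\leq t\leq T$ and every history,
$X_t=(G_tJ_{t-1}^{-1}G_t^\top)^{-1}\succ0$ and
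\begin{equation}
\label{eq:V}
\theta_t=\theta_{t-1}+V_t(s_t-s_{t|t-1}),\qquad
V_t\deq J_t^{-1}G_t^\top B_t^{-1}=J_{t-1}^{-1}G_t^\top X_t.
\end{equation}
For $t\geq2$, the matrix $\Delta_t\deq G_t-F_tG_{t-1}$ and the matrix $D_t$
of \eqref{eq:D} satisfy
\begin{equation}
\label{eq:Delta}
\Delta_tV_{t-1}=0,\qquad D_t=\Delta_tJ_{t-1}^{-1}\Delta_t^\top\succeq0.
\end{equation}
Fix $s_1,\ldots,s_{t-2}$, and let $\iota(s)$ be the value of
$\theta_{t-1}$ when $s_{t-1}=s$. Then $\iota$ is affine and
$S_t\circ\iota=f_t$. For $s,w\in\R^n$ and $d\deq B_{t-1}F_t^\top w$,
\begin{equation}
\label{eq:line}
S_t\big(\iota(s+d)+J_{t-1}^{-1}\Delta_t^\top w\big)=f_t(s)+F_td+D_tw,
\end{equation}
where $F_t,\Delta_t,D_t$ are taken at $s_{t-1}=s$. In particular,
\begin{equation}
\label{eq:rigid}
D_tw=0\quad\Longrightarrow\quad
f_t(s+\lambda d)=f_t(s)+\lambda F_td\quad\text{for all }\lambda\in\R.
\end{equation}
\end{lem}

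\begin{proof}
Given the past, $y_t\mapsto s_t$ is an affine bijection. So each history
comes from exactly one sequence of observations.

By \eqref{eq:real}, $G_tJ_t^{-1}G_t^\top=B_t$, so $G_t$ has rank $n$.
Comparing Lemma~\ref{lem:step} with \eqref{eq:BX} gives the formula for
$X_t$ and the equality of the two expressions for $V_t$. Since
$\eta_tg_t=B_t^{-1}(s_t-s_{t|t-1})$, we get \eqref{eq:V}. Note that
$G_tV_t=\Id$.

The matrices $G_{t-1}$, $J_{t-1}$, $B_{t-1}$ and $V_{t-1}$ do not depend on
$y_{t-1}$. So $\iota$ is affine with linear part $V_{t-1}$. The first
identity in \eqref{eq:real} reads $S_t\circ\iota=f_t$. Differentiating it
gives $G_tV_{t-1}=F_t$, that is, $\Delta_tV_{t-1}=0$. Equivalently,
$\Delta_tJ_{t-1}^{-1}G_{t-1}^\top=0$. Substituting
$G_t=F_tG_{t-1}+\Delta_t$ in $X_t^{-1}=G_tJ_{t-1}^{-1}G_t^\top$ now gives
\eqref{eq:Delta}.

Choose $y_t$ so that $s_t-s_{t|t-1}=X_t^{-1}w=F_td+D_tw$. By \eqref{eq:V},
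\[
\theta_t=\iota(s)+J_{t-1}^{-1}G_t^\top w
=\iota(s)+V_{t-1}d+J_{t-1}^{-1}\Delta_t^\top w.
\]
So \eqref{eq:line} is the identity $S_t(\theta_t)=s_t$. If $D_tw=0$, then
$\Delta_t^\top w=0$ by \eqref{eq:Delta}, and \eqref{eq:line} applied to
$\lambda w$ gives \eqref{eq:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Applying Lemma~\ref{lem:twist} $T$ times and then Lemma~\ref{lem:model}
proves the first part. The second part consists of the relations
$X_t\succ0$ and $D_t\succeq0$ in Lemma~\ref{lem:nec}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fading}]
By \eqref{eq:Xequal}, $X_t\succ0$, and for $t\geq2$,
\begin{equation}
\label{eq:rt}
X_t^{-1}\succeq r_t\,F_tB_{t-1}F_t^\top,\qquad
r_t\deq(1/\eta_t-1)(1+\alpha_t)\,\eta_{t-1}.
\end{equation}
Condition \eqref{eq:fading} says that $r_t>1$, so \eqref{eq:short} holds
with $\delta_t=1-1/r_t$.

In the equality case, $D_t=0$. Moreover $F_t$ is invertible, because
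$P_{t|t-1}=(1+\alpha_t)F_tP_{t-1}F_t^\top$ is. So \eqref{eq:rigid} holds
for every $d\in\R^n$, and $f_t$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the condition on the rates. Then
$(1-\gamma_1)X_1=\eta_1P_{1|0}^{-1}+(\eta_1-\gamma_1)\I_1\succ0$. For
$t\geq2$, every filter satisfies \eqref{eq:Xequal} and \eqref{eq:rt} with
$\alpha_t=0$, and $r_t>1$ by \eqref{eq:universal}. So
Theorem~\ref{thm:rates}(1) applies with $\delta_t=1-1/r_t$.

Conversely, assume that every filter is realized, and fix $t\geq1$.
Consider the directly observed filter with $n=1$, $P_0=1$, $f_j=\Id$ and
$Q_j=0$, where $R_j=1$ for $j<t$ and $R_t>0$ is arbitrary. Then
$P_{t-1}=1/t$ and
\[
(1-\gamma_t)X_t=t\,\eta_t+(\eta_t-\gamma_t)/R_t.
\]
By Theorem~\ref{thm:rates}(2), $X_t>0$. Letting $R_t\to0$ gives
$\gamma_t\leq\eta_t$. For $t\geq2$ we also have
$X_t\leq1/B_{t-1}=t\,\eta_{t-1}$, and letting $R_t\to0$ gives
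$\gamma_t\geq\eta_t$. So $\gamma_t=\eta_t$, and the same bound becomes
$1/\eta_t\geq1+1/\eta_{t-1}$.

If equality held, replace $f_t$ with $s\mapsto s+s^3$. By
\eqref{eq:Xequal}, this filter has $D_t=0$. Its Jacobian $F_t$ never
vanishes, so \eqref{eq:rigid} would make $f_t$ affine, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Use the corrections $c_j=s_j-s_{j|j-1}$ as coordinates on histories. By
\eqref{eq:V}, $\theta_t=\theta_0+\sum_{j\leq t}V_jc_j$, where $V_j$ is a
smooth function of $c_1,\ldots,c_{j-1}$. We work at $c=0$. There the range
$\cV_t$ of $\dd\theta_t$ is the sum of the ranges of $V_1,\ldots,V_t$, and
$\dim\cV_1=n$ because $G_1V_1=\Id$.

At $c=0$ all $\theta_j$ equal $\theta_0$, so the Jacobians of $S_{t-1}$
and $S_t$ at $\theta_{t-1}$ are $G_{t-1}$ and $G_t$. Differentiating
$S_t(\theta_{t-1})=f_t(S_{t-1}(\theta_{t-1}))$ with respect to $c$ shows
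that $\Delta_t$ vanishes on $\cV_{t-1}$. On the other hand, \eqref{eq:V}
and \eqref{eq:Delta} give $\Delta_tV_t=D_tX_t$. Hence
$\dim\cV_t\geq\dim\cV_{t-1}+\rank D_t$, and summing gives \eqref{eq:D}.
Under \eqref{eq:short} with $\delta_t>0$, the matrix
$D_t\succeq\delta_tX_t^{-1}$ has rank $n$.
\end{proof}

The next proof uses the following fact. As $R_1$ varies,
$P_1=(P_{1|0}^{-1}+R_1^{-1})^{-1}$ ranges over the open set
$0\prec P_1\prec P_{1|0}$. For a vector $q\neq0$, the linear map
$P\mapsto Pq$ from symmetric matrices to $\R^n$ is onto, hence open. So
\begin{equation}
\label{eq:open}
\{B_1q:\ R_1\succ0\}\ \text{is a nonempty open subset of }\R^n
\qquad\text{for }q\neq0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Apply Lemma~\ref{lem:nec} with $t=2$. The matrix
$V_1=J_0^{-1}G_1^\top(G_1J_0^{-1}G_1^\top)^{-1}$ does not depend on $R_1$.
Neither does $\iota$, nor $\Delta_2$ at a given $s$. The relation
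$\Delta_2V_1=0$ gives $G_1J_0^{-1}\Delta_2^\top=0$. By the last claim of
Lemma~\ref{lem:step},
$J_1^{-1}\Delta_2^\top=J_0^{-1}\Delta_2^\top/(1-\gamma_1)$, which is
again independent of $R_1$.

Let $s$ be such that $F_2\neq0$, and choose $w$ with $F_2^\top w\neq0$. By
\eqref{eq:line} applied to the multiples of $w$, the second derivative of
$S_2$ at $\iota(s)$ in the direction $V_1d+J_1^{-1}\Delta_2^\top w$
vanishes. This second derivative is a polynomial in $d$. By
\eqref{eq:open} it vanishes on an open set, hence identically. Its part of
degree $2$ is the second derivative of $S_2\circ\iota=f_2$ at $s$ in the
direction $d$.

So the second derivative of $f_2$ vanishes on the set where $\dd f_2\neq0$,
and on its closure. It also vanishes on the remaining open set, where
$\dd f_2=0$. Thus $f_2$ is affine.
\end{proof}

\section{Kalman filter as a natural gradient: the critical rate}
\label{sec:critical}

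\subsection{Statement of the correspondence, critical rate}

We now return to the rates $\eta_t=\gamma_t=1/(t+1)$ of
\cite[Thm.~2]{Oll18}, for which all observations receive the same weight.
They give equality in \eqref{eq:universal}, so some filters are not
realized. By \eqref{eq:Xequal}, for these rates
\begin{equation}
\label{eq:crit}
X_t^{-1}=t\,P_{t|t-1},\qquad\text{and for }t\geq2,\qquad
B_{t-1}=t\,P_{t-1},\quad D_t=t\,Q_t.
\end{equation}
The room needed in \eqref{eq:short} must now come from the process noise.

\begin{thm}[Kalman filters that are natural gradients with rate $1/(t+1)$]
\label{thm:crit}
Let $\eta_t=\gamma_t=1/(t+1)$, and let the matrices $Q_t$ be independent of
the history.
\begin{enumerate}
\item If each $Q_t$ is invertible and each $f_t$ has a bounded Jacobian,
then for every observation model and every $T$ the filter is realized, with
$N=4nT$.
\item If each $f_t$ is affine, the same holds for arbitrary $Q_t$, with
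$N=n+\sum_{t=2}^T\rank Q_t$.
\item If $Q_2$ is singular and $f_2$ is not affine, then for some $R_1$ the
directly observed filter has no realization up to time $2$.
\end{enumerate}
In particular, let $f_t=f$ have a bounded Jacobian and let $Q_t=Q$. The
filter is realized for all observation models and all $T$ if and only if
$Q$ is invertible or $f$ is affine.
\end{thm}

The theorem of \cite{Oll18} is the case $f_t=\Id$, $Q_t=0$ of part~2. By
Proposition~\ref{prop:dim} and \eqref{eq:crit}, for directly observed
systems the value of $N$ is optimal in part~2, and optimal within a factor
$4$ in part~1.

For exponential family observations, part~1 can be combined with
\cite[Thm.~2]{Oll18}. It follows that a filter with Lipschitz dynamics and
nondegenerate noise is the image, under the maps $S_t$, of a filter with
no dynamics and no process noise.

Equations \eqref{eq:Delta} and \eqref{eq:crit} also identify the process
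noise inside any realization of a directly observed filter:
\[
Q_t=\eta_{t-1}\,(G_t-F_tG_{t-1})\,J_{t-1}^{-1}\,(G_t-F_tG_{t-1})^\top
\qquad(t\geq2).
\]
It is the deviation of $G_t$ from the recursion $G_t=F_tG_{t-1}$, measured
with the inverse Fisher matrix.

\begin{prop}[Role of the bounded Jacobian]
\label{prop:square}
Let $n=1$, $f_2(s)=s^2$ and $Q_2=1$. A directly observed filter for this
system has no realization up to time $2$ with
$\eta_t=\gamma_t=1/(t+1)$.
\end{prop}

By Theorem~\ref{thm:main}, the same filter is realized with the rates
$c/(t+1)$ for every $c\in(0,1)$.

\subsection{Proofs for the critical rate}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
\emph{Part 1.} Since $P_t\preceq P_{t|t-1}$ and each $F_t$ is bounded, an
induction shows that for each $t$, the matrix $P_{t|t-1}$ is bounded
uniformly over histories. As $Q_t\succ0$, there is $\delta_t\in(0,1]$ with
$Q_t\succeq\delta_tP_{t|t-1}$ for all histories. Then
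$F_tP_{t-1}F_t^\top\preceq(1-\delta_t)P_{t|t-1}$. By \eqref{eq:crit} this
is \eqref{eq:short}, and Theorem~\ref{thm:rates}(1) applies.

\emph{Part 2.} This is the classical augmentation by the noise variables.
Write $Q_t=C_tC_t^\top$, where $C_t$ has $\rank Q_t$ columns. Take
$\theta=(w_1,\ldots,w_T)$ and
\begin{gather*}
S_1(\theta)=w_1,\qquad S_t(\theta)=f_t(S_{t-1}(\theta))+C_tw_t,\\
\theta_0=(s_{1|0},0,\ldots,0),\qquad J_0=\diag(P_{1|0}^{-1},\Id).
\end{gather*}
Each $S_t$ is affine and involves only $w_1,\ldots,w_t$. The Fisher matrix
update reads $(t+1)J_t=tJ_{t-1}+G_t^\top\I_tG_t$. So for $t\geq2$, the
matrix $tJ_{t-1}$ is the identity on the block $w_t$ and does not couple it
to the other blocks, and this block of $\theta_{t-1}$ is $0$. Assuming
\eqref{eq:real} at time $t-1$, we obtain
\[
S_t(\theta_{t-1})=s_{t|t-1},\qquad
G_tJ_{t-1}^{-1}G_t^\top=F_tB_{t-1}F_t^\top+tQ_t=X_t^{-1}.
\]
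For $t=1$, we have $S_1(\theta_0)=s_{1|0}$ and
$G_1J_0^{-1}G_1^\top=X_1^{-1}$ by construction. In both cases
Lemma~\ref{lem:step} gives $G_tJ_t^{-1}G_t^\top=B_t$. Since $S_t$ is affine,
$S_t(\theta_t)=s_{t|t-1}+\eta_tB_tg_t=s_t$. This proves \eqref{eq:real} by
induction.

\emph{Part 3.} Let $w\neq0$ satisfy $Q_2w=0$. Since $P_{2|1}$ is
invertible, $\dd f_2(s)^\top w\neq0$ for every $s$. Suppose that for each
$R_1$ the filter has a realization, possibly depending on $R_1$. We have
$D_2w=0$ by \eqref{eq:crit}. So by \eqref{eq:rigid}, the second derivative
of $f_2$ at $s$ vanishes in the direction $B_1\,\dd f_2(s)^\top w$. By
\eqref{eq:open}, these directions fill an open set as $R_1$ varies. Hence
the second derivative of $f_2$ vanishes at every $s$, and $f_2$ is affine,
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Suppose that there is a realization. Here $F_2=2s$ and $D_2=2$, while $B_1$
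and $J_1$ do not depend on $s$. Take $w=-1/(2B_1)$, so that $d=-s$. Then
\eqref{eq:line} becomes
\[
S_2\big(\iota(0)+J_1^{-1}\Delta_2^\top w\big)=-s^2+2w.
\]
By \eqref{eq:Delta}, the vector $J_1^{-1}\Delta_2^\top w$ has squared
$J_1$-norm $2w^2$ for all $s$. So $S_2$ is unbounded on a bounded subset of
$\R^N$, which contradicts its continuity.
\end{proof}

\appendix
\section{Appendix: smooth and rotating frames}

The first lemma is the standard triviality of vector bundles over $\R^k$.
The proof below uses Kato's transport equation \cite[\S II.4.2]{Kat66}.

\begin{lem}[Smooth frames]
\label{lem:frame}
Let $\pi(x)$ be a projection matrix and $J(x)$ a positive definite matrix,
both smooth in $x\in\R^k$. Then the range of $\pi(x)$ has a
$J(x)$-orthonormal basis that is smooth in $x$.
\end{lem}

\begin{proof}
Fix $x$ and write $\pi_\lambda=\pi(\lambda x)$, with a dot for the
derivative in $\lambda$. Solve
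\[
\dot\Omega_\lambda=(\dot\pi_\lambda\pi_\lambda-\pi_\lambda\dot\pi_\lambda)\,
\Omega_\lambda,\qquad\Omega_0=\Id.
\]
From $\pi^2=\pi$ we get $\dot\pi=\dot\pi\pi+\pi\dot\pi$ and
$\pi\dot\pi\pi=0$. It follows that $\pi_\lambda\Omega_\lambda$ and
$\Omega_\lambda\pi_0$ both solve this linear equation with initial value
$\pi_0$, so they are equal. The invertible matrix $\Omega_1$ is smooth in
$x$, and maps the range of $\pi(0)$ onto that of $\pi(x)$. Apply it to a
fixed basis, and then use the Gram--Schmidt process for $J(x)$.
\end{proof}

\begin{lem}[Rotating frames]
\label{lem:rot}
Let $n\geq1$ and $k\geq0$, and let $\omega\colon\R^k\to(0,\infty)$ be
continuous. There is a smooth map $U$ from $\R^k$ to the
$2(k+n)\times n$ matrices that satisfies \eqref{eq:U}.
\end{lem}

\begin{proof}
For $k=0$, any matrix with orthonormal columns will do. Let $k\geq1$ and
$r=k+n$. Choose $p_1,\ldots,p_r\in\R^n$, any $n$ of which are independent,
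and $q_1,\ldots,q_r\in\R^k$, any $k$ of which are independent. Rows of
Vandermonde matrices have this property. After multiplying each $p_j$ by
$(\sum_ip_ip_i^\top)^{-1/2}$, we may assume $\sum_jp_jp_j^\top=\Id$.

Let $U_0(x)$ be the matrix with the $2r$ rows
\[
\cos(q_j^\top x)\,p_j^\top,\qquad\sin(q_j^\top x)\,p_j^\top
\qquad(1\leq j\leq r).
\]
Then $U_0^\top U_0=\Id$. Also $U_0^\top\partial_\xi U_0=0$, because the two
terms for each $j$ cancel. Finally,
\[
|(\partial_\xi U_0)w|^2=\sum_{j=1}^r(q_j^\top\xi)^2\,(p_j^\top w)^2.
\]
If $\xi$ and $w$ are nonzero, at most $(k-1)+(n-1)<r$ terms vanish. By
compactness of the unit spheres, the sum is at least $c^2|\xi|^2|w|^2$ for
some constant $c>0$.

Choose a smooth nondecreasing $\phi\colon\R\to(0,\infty)$ with
$\phi(|x|^2)\geq\omega(x)/c$ for all $x$, and let
$\psi(x)=\phi(|x|^2)\,x$. The Jacobian
$\dd\psi=\phi\Id+2\phi'xx^\top$ is symmetric and at least
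$(\omega/c)\Id$. So $U=U_0\circ\psi$ satisfies \eqref{eq:U}.
\end{proof}

\end{document}
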